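\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\def\R{\mathbb{R}}
\def\B{\mathbb{B}}
\def\M{\mathcal{M}}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title[Maximal covering with interconnected facilities]{A sharp Helly theorem and exact integer formulations for continuous maximal covering with interconnected facilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the covering of $n$ demand points in $\R^d$ by $p$ facilities whose mutual distances are bounded along the edges of a graph $H$. Blanco and G\'azquez proposed a pure integer formulation of the planar Euclidean problem with $O(p^3n^6)$ constraints. We show that its underlying feasibility criterion is valid exactly when $H$ is a forest of stars, and we give a criterion for every graph, dimension and norm. Let $t$ be the largest order of a subtree of $H$ of maximum degree at most $d+1$, and let $h=(d-1)t+2$. An allocation is feasible if and only if every $h$ or fewer of its assignments are jointly feasible. This yields an exact formulation with $O(n^{h-1})$ constraints for fixed $H$. For the Euclidean norm and without auxiliary variables, both $h$ and the exponent $h-1$ are optimal. This holds for every graph if link radii may differ, and with a single link radius for forests and for graphs with a Hamiltonian path. In the plane, the optimal size is $\Theta(n^3)$ for matchings, $\Theta(n^5)$ for stars with $p\geq4$, and $\Theta(n^{p+1})$ for lines, cycles, ring-stars and complete graphs.
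\end{abstract}

\maketitle

\section{Introduction}

Maximal covering location asks where to open a given number of facilities so that as much demand as possible lies within reach of one of them. Church and ReVelle \cite{CR} posed the problem for a finite list of sites, and Church \cite{Church} allowed the facilities to lie anywhere in the plane. In the continuous setting the coverage conditions are nonlinear. However, by Helly's theorem \cite{Helly}, a group of users in $\R^d$ can share a facility whenever every $d+1$ of them can. The coordinates can therefore be eliminated, leaving an integer linear program in the allocation variables. This device is used, for example, in \cite{BGfair,BGS}.

When the facilities are sensors or servers, certain pairs of them must also be close enough to communicate. Discrete models of this kind were studied in \cite{CLL}. Blanco and G\'azquez \cite{BG} introduced the continuous Maximal Covering Location Problem with Interconnected Facilities (MCLPIF). Their main result states that the feasibility of an allocation can be tested at each facility and its neighbors separately. From this they obtain a pure integer formulation of the planar Euclidean problem with $O(p^3n^6)$ constraints, for $n$ demand points and $p$ facilities \cite[Theorems 6 and 11]{BG}. We will see that the local test is not sufficient in general. This leaves only the direct application of Helly's theorem in $\R^{dp}$, which reduces feasibility to groups of $dp+1$ users.

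The consistency of distance constraints has also been examined outside covering. Francis, Lowe and Ratliff \cite{FLR} showed that pairwise conditions suffice on tree networks, for the $\ell_\infty$-norm and for the planar $\ell_1$-norm. For general convex sets, the finiteness principle for Lipschitz selections of Fefferman and Shvartsman \cite{FS} only inspects $2^d$ sets at a time. It enlarges the distance bounds by a factor depending on $d$, and so it does not give an exact formulation.

In this paper we determine how many users must be inspected together and how many inequalities an exact formulation needs. Both answers depend on the largest subtree of the facility graph with maximum degree at most $d+1$. If this subtree has $t$ nodes, groups of $h=(d-1)t+2$ users suffice for every norm (Theorem~\ref{th:helly}), and $O(n^{h-1})$ inequalities suffice for a fixed graph (Theorem~\ref{th:ip}). Theorem~\ref{th:lower} gives matching lower bounds, which cover all six graph structures of \cite{BG} with Euclidean distances and common radii. For planar stars, where the formulation of \cite{BG} is correct, its size drops from $O(p^3n^6)$ to $O(p^3n^5)$, and the exponent $5$ is optimal. For lines, cycles, ring-stars and complete graphs in the plane, the bound $2p+1$ drops to the exact value $p+2$, and no formulation in the original variables has polynomial size.

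Section~\ref{sec:2} fixes the notation and gives a counterexample to the local test. Section~\ref{sec:3} contains the Helly theorem and the formulation. The lower bounds are proved in Section~\ref{sec:4}, and Section~\ref{sec:5} collects conclusions and open questions.

\section{Allocations and Conflicts in the MCLPIF}\label{sec:2}

Let $\|\cdot\|$ be a norm on $\R^d$, and write $\B_R(a)$ for the closed ball of radius $R$ about $a$. Each $i\in N=\{1,\dots,n\}$ has a demand point $a_i\in\R^d$, a weight $\omega_i>0$ and a coverage radius $R_i\geq0$. The facilities are the nodes of a simple graph $H=(P,E)$ with $P=\{1,\dots,p\}$, and each edge $jk$ has a link radius $r_{jk}>0$. In \cite{BG} all link radii have a common value $r$.

An \emph{allocation} is a set $Z\subseteq N\times P$ in which each $i\in N$ occurs at most once. We identify it with its incidence vector $z\in\{0,1\}^{N\times P}$. It is \emph{realizable} if some placement $X=(X_1,\dots,X_p)\in(\R^d)^p$ satisfies
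\begin{align}
\|X_j-a_i\|&\leq R_i, &&\forall (i,j)\in Z, \label{cov}\tag{Cov}\\
\|X_j-X_k\|&\leq r_{jk}, &&\forall jk\in E. \label{link}\tag{Link}
\end{align}
The MCLPIF asks for a realizable allocation maximizing $\sum_{(i,j)\in Z}\omega_i$. A \emph{conflict} is an inclusion-minimal allocation that is not realizable. Every conflict has at least two pairs, since all facilities may be placed at one point.

\subsection{Subtrees of the Facility Graph}

Let $t_d(H)$ be the largest number of nodes of a tree of maximum degree at most $d+1$ contained in $H$, not necessarily as an induced subgraph. Put
$$
h=h_d(H)=(d-1)\,t_d(H)+2 .
$$
Table~\ref{tab} gives the values for the structures of \cite{BG}. A ring-star is a star whose leaves are also joined consecutively. All graphs in the last row have a Hamiltonian path.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|}\hline
Graph & $t_d(H)$ & $h_d(H)$ & $h_2(H)$\\\hline
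No links & $1$ & $d+1$ & $3$\\
Matching & $2$ & $2d$ & $4$\\
Star, $p\geq d+2$ & $d+2$ & $d(d+1)$ & $6$\\
Line, Cycle, Ring-Star, Complete & $p$ & $(d-1)p+2$ & $p+2$\\\hline
\end{tabular}
\medskip
\caption{The parameter $h$ for the usual graph structures.\label{tab}}
\end{table}

\subsection{The Local Test}

Suppose that the link radius is common and that every facility serves some demand point. Define
$$
L_j=\bigcap_{i:\,(i,j)\in Z}\B_{R_i}(a_i),\qquad
\M_j=L_j\cap\bigcap_{k:\,jk\in E}\big(L_k\oplus\B_r(0)\big),
$$
where $\oplus$ is the Minkowski sum. Theorem 6 of \cite{BG} asserts that $Z$ is realizable if and only if every $\M_j$ is nonempty. The integer program of \cite[Theorem 11]{BG} accepts every allocation passing this test. The condition is necessary. It is not sufficient, because the position of facility $k$ that suits one neighbor need not suit another.

\begin{example}\label{ex:line}
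In the Euclidean plane, let $H$ be the line on $p\geq4$ nodes. Take $n=p$, $r=1$, $R_i=p$, $\omega_i=1$ and $a_i=(i(p+1),0)$. For $Z=\{(j,j):j\in P\}$ we have $L_k\oplus\B_r(0)=\B_{p+1}(a_k)$, so $a_j\in\M_j$ for all $j$. Hence the integer program of \cite{BG} has value $p$. However, two points covered by a feasible placement are at distance at most $2p+(p-1)<3(p+1)$. The true optimum is therefore at most $3$.
\end{example}

The branch-and-cut methods of \cite{BG} check each candidate allocation with a convex program, and this example does not affect them.

\section{An Exact Integer Programming Formulation for the MCLPIF}\label{sec:3}

We first show that the links responsible for a conflict form a graph that is sparse and yet hard to break into many pieces. For a graph $G$ and a set $S$ of its nodes, let $e_G(S)$ be the number of edges with both ends in $S$, and let $c(G-S)$ be the number of components left when $S$ is deleted. We write $Z_S=\{(i,j)\in Z:j\in S\}$.

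\begin{lem}\label{lem:count}
Let $Z$ be a conflict. Let $F\subseteq E$ be inclusion-minimal such that the constraints indexed by $Z\cup F$ are inconsistent. Let $V$ be the set of facilities occurring in these constraints, and let $G=(V,F)$. Then
\begin{equation}\label{eq:count}
|Z_S|+e_G(S)+c(G-S)\leq d|S|+1,\qquad\forall S\subseteq V.
\end{equation}
\end{lem}

\begin{proof}
Put $\Sigma=Z\cup F$. By the minimality of $Z$ and of $F$, deleting any one constraint from $\Sigma$ leaves a consistent system. Write constraint $\sigma\in\Sigma$ as $A_\sigma X\in K_\sigma$, where $A_\sigma X$ is $X_j$ or $X_j-X_k$ and $K_\sigma$ is a ball.

The compact convex set $\prod_\sigma K_\sigma$ is disjoint from the linear subspace $\{(A_\sigma X)_\sigma:X\in(\R^d)^p\}$. Hence some linear functional $(u_\sigma)_\sigma$ vanishes on the subspace and is negative on the product. Set
$$
\varphi_\sigma(X)=\langle u_\sigma,A_\sigma X\rangle,\qquad
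b_\sigma=\max_{y\in K_\sigma}\langle u_\sigma,y\rangle .
$$
Then $\sum_\sigma\varphi_\sigma=0$ and $\sum_\sigma b_\sigma<0$, and constraint $\sigma$ implies $\varphi_\sigma(X)\leq b_\sigma$.

We claim that $D=\{\mu\in\R^\Sigma:\sum_\sigma\mu_\sigma\varphi_\sigma=0\}$ is spanned by the all-ones vector $\mathbf 1$. The argument is the classical one for irreducibly inconsistent linear systems \cite{Fan}. If $\dim D\geq2$, there is a nonzero $\mu\in D$ with $\sum_\sigma\mu_\sigma b_\sigma=0$. After multiplying it by a nonzero scalar, we may assume that its largest entry is $\mu_{\sigma_0}=1$. Then $\lambda=\mathbf 1-\mu$ is nonnegative and $\lambda_{\sigma_0}=0$. A placement $X$ satisfying all constraints of $\Sigma$ other than $\sigma_0$ gives
$$
0=\sum_\sigma\lambda_\sigma\varphi_\sigma(X)\leq\sum_\sigma\lambda_\sigma b_\sigma=\sum_\sigma b_\sigma<0 .
$$
This contradiction proves the claim.

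Now fix $S$ and partition $\Sigma$ into blocks. For each component $Q$ of $G-S$, the constraints involving a node of $Q$ form one block. These blocks are nonempty by the definition of $V$, and they are disjoint because no edge of $F$ joins two components. Each of the remaining $|Z_S|+e_G(S)$ constraints forms a block by itself. The number $\beta$ of blocks is the left-hand side of \eqref{eq:count}.

For a block $B$, the form $\varphi_B=\sum_{\sigma\in B}\varphi_\sigma$ depends only on $(X_j)_{j\in S}$. This is clear for blocks of the second kind. For the block of $Q$, the form involves only nodes of $Q\cup S$. It also equals $-\sum_{\sigma\notin B}\varphi_\sigma$, which involves no node of $Q$.

A linear relation among the forms $\varphi_B$ gives an element of $D$, so by the claim all its coefficients are equal. These $\beta$ forms thus have rank $\beta-1$ in a space of dimension $d|S|$, which proves \eqref{eq:count}.
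\end{proof}

Inequality \eqref{eq:count} supplies the hypothesis of a theorem of Frank and Gy\'arf\'as \cite{FG}. We quote it in the form given in \cite[Theorem 1.1]{Has}.

\begin{theorem}[Frank and Gy\'arf\'as]\label{th:fg}
Let $G=(V,F)$ be a graph and $f$ a positive integer-valued function on $V$. If
$$
c(G-S)\leq\sum_{v\in S}(f(v)-1)+1-e_G(S),\qquad\forall S\subseteq V,
$$
then $G$ has a spanning tree in which each node $v$ has degree at most $f(v)$.
\end{theorem}

We can now prove the main result.

\begin{theorem}\label{th:helly}
For every graph $H$, every norm on $\R^d$ and all radii, an allocation is realizable if and only if all its subsets with at most $h_d(H)$ pairs are realizable. Moreover, the facilities occurring in any one conflict lie on a subtree of $H$ of maximum degree at most $d+1$.
\end{theorem}

\begin{proof}
Let $Z$ be a conflict, and take $G=(V,F)$ as in Lemma~\ref{lem:count}. By \eqref{eq:count}, Theorem~\ref{th:fg} applies with $f\equiv d+1$. Thus $G$ has a spanning tree of maximum degree at most $d+1$. This proves the second assertion, and it shows that $|V|\leq t_d(H)$ and $|F|\geq|V|-1$. Taking $S=V$ in \eqref{eq:count}, we obtain
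\begin{equation}\label{eq:size}
|Z|\leq d|V|+1-|F|\leq(d-1)|V|+2\leq h_d(H).
\end{equation}
The first assertion follows, since an allocation is realizable exactly when it contains no conflict.
\end{proof}

The proof uses only that the sets $K_\sigma$ are nonempty, compact and convex. The theorem therefore holds when each user has an arbitrary coverage region of this kind and each link restricts $X_j-X_k$ to such a set containing the origin.

One inequality per conflict would give $O(n^h)$ constraints for fixed $H$. We save a factor of $n$ by grouping conflicts that differ in a single pair. Let $\mathcal Y$ be the family of allocations obtained by deleting one pair from a conflict. For $Y\in\mathcal Y$, let $W(Y)$ be the set of pairs $(i,j)$ such that $Y\cup\{(i,j)\}$ is a conflict. By Theorem~\ref{th:helly}, these data can be found by testing the allocations with at most $h$ pairs.

\begin{theorem}\label{th:ip}
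The feasible points of the following program are exactly the realizable allocations:
\begin{align}
\max\ &\sum_{i\in N}\sum_{j\in P}\omega_iz_{ij}\nonumber\\
\text{s.t. }&\sum_{j\in P}z_{ij}\leq1,&&\forall i\in N,\label{ip:1}\\
&\sum_{(i,j)\in W(Y)}z_{ij}\leq n\sum_{(i,j)\in Y}(1-z_{ij}),&&\forall Y\in\mathcal Y,\label{ip:2}\\
&z_{ij}\in\{0,1\},&&\forall i\in N,\ j\in P.\nonumber
\end{align}
There are at most $2(np)^{h-1}$ constraints \eqref{ip:2}. In the plane their number is $O(p^3n^5)$ for a star and $O(pn^3)$ for a matching.
\end{theorem}

\begin{proof}
Let $Z$ be realizable and let $Y\in\mathcal Y$. If $Y\subseteq Z$, then $Z$ contains no pair of $W(Y)$, and both sides of \eqref{ip:2} vanish. Otherwise the right-hand side is at least $n$, while the left-hand side is at most $n$ by \eqref{ip:1}. Conversely, an allocation that is not realizable contains a conflict $Y\cup\{(i,j)\}$ with $Y\in\mathcal Y$, and it violates \eqref{ip:2} for this $Y$.

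By Theorem~\ref{th:helly}, every $Y\in\mathcal Y$ has between $1$ and $h-1$ pairs. Hence
$$
|\mathcal Y|\leq\sum_{k=1}^{h-1}\frac{(np)^k}{k!}\leq2(np)^{h-1}.
$$
For a planar star, the same theorem shows that $Y$ has at most five pairs and uses at most three leaves besides the center. For a planar matching, $Y$ has at most three pairs and uses only the ends of one edge.
\end{proof}

The model of \cite{BG} also allows the graph to be selected from a family $\mathcal S$, such as the spanning trees, by binary variables $x_{jk}$. In that case one writes \eqref{ip:2} for each $H\in\mathcal S$ and adds $n\sum_{jk\in E(H)}(1-x_{jk})$ to its right-hand side. For fixed $p$ this gives $O(n^{h-1})$ constraints, with $h=\max_{H\in\mathcal S}h_d(H)$. The lower bounds below apply to formulations in $(z,x)$ as well, by fixing $x$.

\section{Lower Bounds for Formulations of the MCLPIF}\label{sec:4}

In this section we construct conflicts with $h$ pairs and use them to bound the number of inequalities from below.

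\subsection{Conflicts Supported on a Tree}

If the norm is differentiable at a unit vector $v$, let $g(v)$ denote its gradient there. Then $g(-v)=-g(v)$, $\langle g(v),v\rangle=1$, and $\langle g(v),y\rangle\leq\|y\|$ for all $y$. Also, for fixed $\rho>0$,
\begin{equation}\label{eq:taylor}
\|\rho v+y\|=\rho+\langle g(v),y\rangle+o(\|y\|)\qquad\text{as }y\to0.
\end{equation}
A \emph{frame} is a set of $d+1$ such unit vectors whose gradients span $\R^d$ and satisfy a linear relation with positive coefficients. This relation is unique up to a scalar. If $\Phi$ is a frame, so is $-\Phi$.

The following norms have frames.
\begin{itemize}
\item \emph{Smooth norms}, including $\ell_\tau$ for $1<\tau<\infty$. Every vector of dual norm one is a gradient, so we may use positive multiples of $e_1,\dots,e_d$ and $-\mathbf 1$.
\item \emph{The $\ell_1$-norm for $d\geq3$}. Use the gradients $\mathbf 1-2e_1,\dots,\mathbf 1-2e_d$ and $-\mathbf 1$, with coefficients $1,\dots,1$ and $d-2$.
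\item \emph{Planar norms whose unit ball is not a parallelogram}. The points of differentiability are dense, so $\|y\|=\sup_v\langle g(v),y\rangle$. Hence there are three pairwise independent gradients, and changing signs makes their relation positive.
\end{itemize}
The remaining $\ell_\tau$-norms and planar norms are isometric to $\ell_\infty$. For that norm the constraints split by coordinates. Theorem~\ref{th:helly} with $d=1$ then shows that all conflicts have two pairs, in agreement with \cite{FLR}.

\begin{lem}\label{lem:tree}
Let $T$ be a tree with $t$ nodes and positive link radii, and let $R>0$. Suppose that each node $j$ has a position $\bar X_j$ and a frame $\Phi_j$ such that the vectors $v_{jk}=(\bar X_j-\bar X_k)/r_{jk}$, for $k$ adjacent to $j$, are distinct members of $\Phi_j$. For each $j$ and each remaining $v\in\Phi_j$, allocate to $j$ a demand point at $\bar X_j-(R+\varepsilon)v$ with radius $R$. This allocation has $(d-1)t+2$ pairs, and for all small $\varepsilon>0$:
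\begin{enumerate}
\item[(i)] its coverage constraints and the link constraints of $T$ are inconsistent, even if each demand point is moved by less than $\varepsilon$;
\item[(ii)] if any one of these constraints is deleted, the others hold strictly at some placement $X=\bar X+O(\varepsilon)$.
\end{enumerate}
\end{lem}

\begin{proof}
The number of pairs is $(d+1)t-2(t-1)=(d-1)t+2$. To each constraint $\sigma$ we attach a linear form $\psi_\sigma$ in $U\in(\R^d)^t$. For the demand point defined by $j$ and $v$, it is $\langle g(v),U_j\rangle$. For the edge $jk$, it is
$$
\langle g(v_{jk}),U_j-U_k\rangle=\langle g(v_{jk}),U_j\rangle+\langle g(v_{kj}),U_k\rangle .
$$
Thus $\sum_\sigma\lambda_\sigma\psi_\sigma=0$ exactly when, at each node $j$, the coefficients of the $d+1$ constraints involving $j$ form a multiple of the positive relation of $\Phi_j$.

Starting from a root, we can scale these positive relations so that they agree on each edge of $T$. This gives a relation among the $\psi_\sigma$ with all coefficients positive. On the other hand, a relation with a zero coefficient vanishes on all constraints at some node, then on all constraints at its neighbors, and hence everywhere. So every proper subfamily of the $\psi_\sigma$ is linearly independent.

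To prove (i), suppose that $X=\bar X+U$ satisfies all constraints. If a demand point has been moved by $w$ with $\|w\|<\varepsilon$, its constraint $\sigma$ gives
$$
R\geq\|(R+\varepsilon)v+U_j-w\|\geq R+\varepsilon+\psi_\sigma(U)-\|w\|,
$$
so $\psi_\sigma(U)<0$. A link constraint $\sigma=jk$ gives $r_{jk}\geq r_{jk}+\psi_\sigma(U)$, so $\psi_\sigma(U)\leq0$. This contradicts the positive relation.

To prove (ii), use independence to choose $U$ with $\psi_\sigma(U)=-2$ for every retained $\sigma$, and put $X=\bar X+\varepsilon U$. By \eqref{eq:taylor}, the retained coverage distances are $\|Rv+\varepsilon(v+U_j)\|=R-\varepsilon+o(\varepsilon)$. The retained links have length $r_{jk}-2\varepsilon+o(\varepsilon)$.
\end{proof}

\subsection{The Number of Inequalities}

By a \emph{formulation} we mean a system of linear inequalities in $z$ that is violated by every non-realizable allocation and satisfied by every realizable allocation in which each facility serves some point. With this definition, the lower bound holds whether or not idle facilities are permitted.

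The last step of the next proof is the midpoint argument of Jeroslow \cite{Jer} and of Zuev and Trishin \cite{ZT}, a case of the hiding set bound of Kaibel and Weltge \cite{KW}. Chains of diameters like the one in case (b) also occur in the minimum diameter problem for imprecise points \cite{LK}.

\begin{theorem}\label{th:lower}
Let $R>0$, and consider any of the following settings.
\begin{enumerate}
\item[(a)] The norm has a frame, $H$ is a forest, the link radii are arbitrary, and $t=t_d(H)$.
\item[(b)] The norm is Euclidean, $d\geq2$, all link radii equal a given $r>0$, and $H$ contains a path with $t$ nodes.
\item[(c)] The norm has a frame, $H$ is arbitrary, the link radii are suitably chosen in $\{1,p\}$, and $t=t_d(H)$.
\end{enumerate}
Put $\kappa=(d-1)t+2$. For every $n\geq p+\kappa$ there is an instance with $n$ distinct demand points, all of radius $R$, that has a conflict with $\kappa$ pairs and for which every formulation has at least
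$$
\left\lfloor\frac{n-p}{\kappa}\right\rfloor^{\kappa-1}
$$
inequalities.
\end{theorem}

\begin{proof}
We first apply Lemma~\ref{lem:tree} to a subtree $T$ of $H$ with $t$ nodes. Deleting each of the $\kappa$ coverage constraints in turn gives $\kappa$ placements. We extend them to all facilities so that every link of $H$ is respected.

In cases (a) and (c), let $T$ attain $t_d(H)$, and fix a frame $\Phi=\{v_0,\dots,v_d\}$. In case (c), give radius $1$ to the edges of $T$ and radius $p$ to all other edges. Choose a proper edge coloring $\gamma$ of $T$ with colors $0,\dots,d$, and signs $s_j=\pm1$ that differ at adjacent nodes. As $T$ is a tree, there are positions with
$$
\bar X_j-\bar X_k=s_j\,r_{jk}\,v_{\gamma(jk)},\qquad\forall jk\in E(T).
$$
The lemma applies with $\Phi_j=s_j\Phi$. In case (a), each facility in the component of $H$ containing $T$ takes the position of its nearest node of $T$ in the graph, and all other facilities are put at the origin. The links outside $T$ then have length zero. In case (c), all facilities outside $T$ take the position of one fixed node of $T$. All distances are then at most $p-1$.

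In case (b), let $T$ be the given path. Take a planar regular polygon of diameter $r$ with an odd number $q>t$ of vertices. The pairs of vertices at distance $r$ form a single cycle of length $q$, because $(q-1)/2$ and $q$ are coprime. Place $T$ on $t$ consecutive vertices of this cycle, and fix the other facilities at the center of the polygon.

No three vertices of the polygon are collinear, so at each node $j$ the at most two vectors $v_{jk}$ are independent. Extend them to a basis of unit vectors and append the normalized negative of the sum of this basis. Since $g(v)=v$, the result is a frame, and the lemma applies. As $t<q$, any two facilities not adjacent in $T$ are at distance less than $r$. This remains true after displacements of size $O(\varepsilon)$.

In every case we now have a conflict with $\kappa$ pairs, together with $\kappa$ placements $X=\bar X+O(\varepsilon)$ of all $p$ facilities. Each placement respects all links and strictly satisfies all but one of the coverage constraints. Fix $\varepsilon$ so small that they also satisfy $\|X_j-\bar X_j\|<R$ for all $j\in P$.

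Let $m=\lfloor(n-p)/\kappa\rfloor$. Replace each of the $\kappa$ demand points by a group of $m$ nearby copies, each associated with the facility of its original. For each $j\in P$, add a point near $\bar X_j$, and let $Z_0$ allocate these $p$ points to their respective facilities. Add arbitrary further points to reach a total of $n$. All points can be taken distinct. Suppose that the perturbations are small enough. Then Lemma~\ref{lem:tree}(i) and the strict inequalities give the following property:
\begin{quote}
An allocation consisting of $Z_0$ and some copies, each assigned to its associated facility, is realizable if and only if it misses one of the $\kappa$ groups entirely.
\end{quote}

Index each group by $\mathbb Z_m$. For $w\in\mathbb Z_m^\kappa$ with $\sum_\alpha w_\alpha=0$, let $Z_w$ consist of $Z_0$ and of copy $w_\alpha$ from each group $\alpha$. None of these $m^{\kappa-1}$ allocations is realizable.

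Two distinct such vectors $w,w'$ differ in at least two coordinates, say $\alpha$ and $\beta$. Move copy $w_\alpha$ of group $\alpha$ from $Z_w$ to $Z_{w'}$, and move copy $w'_\beta$ of group $\beta$ from $Z_{w'}$ to $Z_w$. The first resulting allocation misses group $\alpha$ and the second misses group $\beta$. Both are therefore realizable, and both use every facility. Their incidence vectors have the same sum as those of $Z_w$ and $Z_{w'}$. Hence no inequality of a formulation is violated by both $Z_w$ and $Z_{w'}$, and at least $m^{\kappa-1}$ inequalities are needed.
\end{proof}

\begin{cor}\label{cor:theta}
Fix $H$, the norm and the link radii as in case (a), in case (c), or in case (b) with $t=p$. The largest possible conflict has exactly $h=h_d(H)$ pairs, and the worst-case size of a smallest formulation is $\Theta(n^{h-1})$.

In particular, in the Euclidean plane with common radii and fixed $p$, this size is $\Theta(n^3)$ for a matching, $\Theta(n^5)$ for a star with $p\geq4$, and $\Theta(n^{p+1})$ for a line, a cycle, a ring-star or a complete graph.
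\end{cor}

\begin{proof}
In these cases $\kappa=h$. Combine Theorems~\ref{th:helly}, \ref{th:ip} and~\ref{th:lower} with Table~\ref{tab}.
\end{proof}

\begin{cor}\label{cor:poly}
Fix $d\geq2$, and consider Euclidean instances with a common link radius. A class of facility graphs admits formulations of size polynomial in $n$ and $p$ if and only if the paths in its graphs have bounded length.
\end{cor}

\begin{proof}
If no path has more than $L$ nodes, then $t_d(H)\leq(d+1)^L$, and Theorem~\ref{th:ip} applies. Otherwise, for every $t$ some graph of the class contains a path with $t$ nodes. For this fixed graph, Theorem~\ref{th:lower}(b) requires $\Omega(n^{(d-1)t+1})$ inequalities. Since $t$ is arbitrary, no polynomial bound holds.
\end{proof}

Unequal link radii cannot always be avoided in case (c).

\begin{example}\label{ex:common}
Let $d=2$, and obtain $H$ from the complete graph on $\{1,2,3,4\}$ by attaching two leaves to each of the nodes $2,3,4$. It has exactly one spanning tree of maximum degree at most $3$, and node $1$ has degree $3$ in that tree. Thus $h_2(H)=12$.

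Suppose that the link radius is common and that a conflict $Z$ has $12$ pairs. By \eqref{eq:size}, its graph $G$ is a spanning tree of $H$. Taking $S=\{j\}$ in \eqref{eq:count} gives $|Z_{\{j\}}|+\deg_G(j)\leq3$ for all $j$. So $G$ is the tree above, and facility $1$ serves no point. Any feasible placement for $H-1$ extends to $H$ by setting $X_1=X_2$. Hence $Z$ is a conflict for $H-1$, which is impossible because $h_2(H-1)\leq11$.
\end{example}

\subsection{Validity of the Local Test}

The same construction identifies the graphs for which \cite[Theorem 6]{BG} is correct. A single node and a single edge both count as stars.

\begin{prop}
In the Euclidean plane, the nonemptiness of all sets $\M_j$ implies realizability for all data if and only if every component of $H$ is a star.
\end{prop}

\begin{proof}
If every component is a star, choose $X_j\in\M_j$ at each center $j$. For each leaf $k$ of that star, choose a point of $L_k$ within distance $r$ of $X_j$. This is a realization.

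Otherwise $H$ contains a path $T$ with four nodes, or it has a triangle as a component. In the first case, use the polygon construction of Theorem~\ref{th:lower}(b) for $T$, and let each remaining facility serve a demand point at the center. Every facility serves some point, and the allocation is not realizable. Given $j\in P$, some edge of $T$ is not incident with $j$. By Lemma~\ref{lem:tree}(ii), there is a placement $X$ satisfying all constraints except the one for this edge. Then $X_j\in\M_j$.

In the second case, let the triangle have nodes $1,2,3$, and let $w_1,w_2,w_3$ be unit vectors with sum zero. Take $R=1$ and $r=5/3$, and allocate $a_j=2w_j$ to facility $j$. Let each other facility serve a demand point at the origin. For distinct $j,k\leq3$ we have $\|w_j-a_k\|=\sqrt7<R+r$, so $w_j\in\M_j$. The other sets $\M_j$ contain the origin. A realization would satisfy $\langle X_j,w_j\rangle\geq1$ for $j\leq3$, and hence
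$$
9\leq3\sum_{j=1}^3\langle X_j,w_j\rangle
=\sum_{1\leq j<k\leq3}\langle X_j-X_k,w_j-w_k\rangle
\leq3\sqrt3\,r=5\sqrt3<9,
$$
a contradiction.
\end{proof}

\section{Conclusions}\label{sec:5}

The coordinates of interconnected facilities can be eliminated exactly for every graph, dimension and norm. The cost of doing so is controlled by the largest subtree of maximum degree at most $d+1$. For all six structures considered in \cite{BG}, we have determined the size of the largest conflict and the order of growth in $n$ of the smallest formulation. For Euclidean distances in fixed dimension $d\geq2$, polynomial size is possible precisely when the facility graphs have no long paths.

Two questions remain open. The first is to determine the largest conflict for an arbitrary graph with a single link radius. Theorems~\ref{th:helly} and~\ref{th:lower}(b) bound it on both sides, and Example~\ref{ex:common} shows that the upper bound need not be attained. The second concerns auxiliary variables, which our lower bounds exclude. We do not know whether they allow an exact integer linear formulation of polynomial size for all Euclidean instances.

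\end{document}
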